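# Sharp mistake bounds for the projection model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection model is an on-line rule for learning a halfspace in $\mathbb R^d$. When it starts at an acute angle to a noiseless teacher, it is known to converge for every absolutely continuous input distribution. We determine how many mistakes it makes in this setting, for $d\ge3$.

If the input density ranges over a sufficiently large ball of $C^\alpha$, the worst expected number of mistakes in $n$ steps has exact order $n^{2/(4+\alpha)}$. For a large ball of $L^p$, $1<p\le\infty$, the exponent is $p/(2p-1)$, which is $1/2$ for bounded densities. In the $L^p$ case our bounds match for adaptively chosen inputs and differ by a logarithmic factor for i.i.d. inputs. Against adaptive inputs, no rule that moves only after a mistake, and only in the plane of the student and the input, has a better exponent.

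We also construct fixed densities whose learning curves follow any power law strictly between the worst one and $1/n$, from an open set of initial states. Under absolute continuity alone, no rule that moves in that plane has any rate.

## 0 – Introduction

A teacher $t\in S^{d-1}$ classifies an input $v\in S^{d-1}$ by the sign of $\langle t,v\rangle$, and a student $s_n$ does the same. In the *projection model* the student stays in place after a correct answer. After a mistake on $v_n$ it moves to

$$s_{n+1}=\frac{s_n-\langle s_n,v_n\rangle v_n}{|s_n-\langle s_n,v_n\rangle v_n|}. \tag{0.1}$$

Theorem 2.1 in chapter 2 of the thesis [T] asserts that this process converges almost surely to a correct state whenever the inputs are i.i.d. with a density. It gives no rate, and it needs a condition on $s_0$ (see remark 1.5). We ask which rates can be added to this theorem, and whether another rule of the same kind could do better.

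Up to normalization, (0.1) is the relaxation method of Agmon ([A]) and of Motzkin and Schoenberg ([MS]). For finitely many inequalities its randomized version approaches the feasible set geometrically ([LL]), but this does not bound the number of mistakes. The rule also appears in statistical mechanics ([BR], [KS]), where a learning curve of order $1/n$ is computed for isotropic inputs. For uniform inputs, Dasgupta, Kalai and Monteleoni ([DKM]) proved that the variant which reflects instead of projecting reaches error $\varepsilon$ after $O(d\log(1/\varepsilon))$ mistakes. They also showed that the Perceptron needs $\Omega(\varepsilon^{-2})$.

Less is known when the density is allowed to vanish. A learner that stores its sample can make $O(d\log n)$ expected mistakes under every distribution ([HLW]). For adaptively chosen inputs of bounded density (the smoothed model, see [HRS]), Block and Simchowitz ([BS]) obtained a logarithmic bound with a cutting plane method, and a bound of order $n^{2/3}$ for the Perceptron. We know of no earlier sharp bound for (0.1) without a lower bound on the density.

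We show that the exponent of (0.1) for bounded densities is $1/2$, and that it decreases to $0$ as the density becomes smoother. The source of the difficulty is the sphere of codimension 2 in which the boundaries of the student and the teacher meet. A mistake within distance $w$ of that sphere improves the student by only about $w^2$. This is the classical zigzag of the relaxation method in a narrow wedge (see [G]). Our upper bounds show that, up to a logarithm, nothing is worse than placing as much isolated mass near that sphere as the regularity of the density allows.

Section 1 contains the definitions and the results. The upper bounds are proved in section 2 and the matching lower bounds in section 3. Section 4 treats the learning curve of a single density, and section 5 treats densities with no regularity.

## 1 – The model and the main results

We assume $d\ge3$ unless stated otherwise, and denote by $\sigma$ the Haar probability measure on $S^{d-1}$. For an input $v$ put $u=\operatorname{sgn}\langle t,v\rangle\,v$. A state $s$ makes a mistake when $\langle s,u\rangle<0$.

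Let $\mathcal F_n$ describe the past just before $v_n$ is drawn, including $s_n$. Given $\mathcal F_n$, the input $v_n$ has a density $f_n$ with respect to $\sigma$, so ties have probability zero. We speak of *adaptive inputs from a class* $\mathcal C$ if $f_n\in\mathcal C$ almost surely for every $n$. The i.i.d. case is the one in which $f_n$ is a fixed density $f$.

Let $e_n$ be the conditional probability of a mistake on $v_n$ given $\mathcal F_n$. For i.i.d. inputs this is the generalization error of $s_n$. If $M_n$ is the number of mistakes on $v_0,\dots,v_{n-1}$, then $\mathbb EM_n=\sum_{k<n}\mathbb Ee_k$.

**Definition.** *A rule is planar if $s_{n+1}$ is always a unit vector in the span of $s_n$ and $v_n$. The choice may depend on the whole past, on the teacher and on the input law. A rule is conservative if $s_{n+1}=s_n$ after every correct answer.*

The projection model, its reflection variant and the Perceptron with arbitrary learning steps are all conservative and planar.

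We use two families of classes, each with an index $\beta$.

- $\mathcal H^\alpha(K)$, for $\alpha>0$, consists of the densities for which $x\mapsto f(x/|x|)$ has $C^\alpha$ norm at most $K$ on $\{1/2\le|x|\le3\}$. For integer $\alpha$, $C^\alpha$ means $C^{\alpha-1,1}$. Here $\beta=2+\alpha$.
- $\mathcal L^p(K)$, for $1<p\le\infty$, consists of the densities with $\|f\|_{L^p(\sigma)}\le K$. Here $\beta=2-2/p$.

Put $\kappa=2/(2+\beta)$. Thus $\kappa=2/(4+\alpha)$ in the first case and $\kappa=p/(2p-1)$ in the second.

**Theorem 1.1.** *Let $\langle s_0,t\rangle>0$ and put $\Lambda=1+\log(1/\langle s_0,t\rangle)$. The projection model satisfies the following.*

a. *For adaptive inputs from $\mathcal H^\alpha(K)$, with $C=C(d,\alpha)$,*

$$\mathbb E\sum_{n\ge0}e_n^{(4+\alpha)/(2+\alpha)}\le C\Lambda K^{2/(2+\alpha)}\qquad\text{and}\qquad \mathbb EM_n\le C\Lambda(Kn)^{\kappa}.$$

b. *For adaptive inputs from $\mathcal L^p(K)$ and $n\ge2$, with an absolute constant $C$,*

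$$\mathbb EM_n\le C\Lambda(Kn)^\kappa(d\log n)^{1-\kappa}.$$

In the next theorem $K_0=15$ for the classes $\mathcal L^p$, and $K_0$ is a constant depending on $d$ and $\alpha$ for the classes $\mathcal H^\alpha$.

**Theorem 1.2.** *Let $\mathcal C$ be one of the classes above, with $K\ge K_0$, and let $s_0$ make an angle $\pi/4$ with $t$. There is $c=c(\mathcal C)>0$ with the following properties.*

a. *For every $n\ge1$ there is $f\in\mathcal C$ such that, with i.i.d. inputs, the projection model has $\mathbb Ee_k\ge cn^{\kappa-1}$ for all $k\le n$. In particular $\mathbb EM_n\ge cn^\kappa$.*

b. *For every conservative planar rule and every $n\ge1$ there are adaptive inputs from $\mathcal C$ for which the same conclusions hold.*

c. *If $\mathcal C=\mathcal L^p(K)$ and $n$ is large, there are adaptive inputs from $\mathcal C$ on which the projection model has $\mathbb EM_n\ge cn^\kappa(\log n)^{1-\kappa}$.*

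*If $\mathcal C=\mathcal L^\infty(K)$ and $n\ge Kd$, then in (a) and (b) one can obtain $\mathbb EM_n\ge\sqrt{Kdn}/400$.*

For bounded densities the two theorems therefore agree in $K$, $d$ and $n$, up to a factor $\sqrt{\log n}$.

The density in theorem 1.2 depends on $n$. The next result concerns a single density and the error at each step. We write $\asymp$ for equality up to positive constant factors.

**Theorem 1.3.** *Fix $\alpha>0$, or $1<p\le\infty$, and let $1-\kappa<\gamma<1$. There is a density in $C^\alpha$, respectively in $L^p$, for which the teacher is the only correct state and the projection model with i.i.d. inputs satisfies*

$$\mathbb Ee_n\asymp n^{-\gamma}\qquad(n\ge1)$$

*for every $s_0$ in a nonempty open set of states at an acute angle to $t$.*

By theorem 1.1.a and Jensen's inequality, $\sum(\mathbb Ee_n)^{1/(1-\kappa)}$ converges for a $C^\alpha$ density and an acute start. Hence a learning curve $n^{-\gamma}$ with $\gamma<1$ occurs in that setting if and only if $\gamma>(2+\alpha)/(4+\alpha)$.

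Finally, we return to the hypothesis of [T].

**Theorem 1.4.** *For every positive sequence $\varepsilon_n\to0$ there is an absolutely continuous input law with the following property. For i.i.d. inputs, every planar rule and every $s_0\ne\pm t$, almost surely $e_n\ge\varepsilon_n$ for all large $n$.*

**Remark 1.5:** Some condition on $s_0$ is needed for convergence. The monotonicity argument in [T] uses $\langle s_n,t\rangle\ge0$, and without it the conclusion can fail.

For example, let $d=2$ and $t=(0,1)$. Take inputs $v=(\pm\cos\psi,\sin\psi)$, with a fair sign and $\psi$ uniform on $[\pi/12,\pi/6]$. If $s=(\sin\varphi,-\cos\varphi)$ with $|\varphi|\le\pi/6$, then $\langle s,v\rangle=\sin(\pm\varphi-\psi)$, and a mistake replaces $\varphi$ by $\pm\psi$. The student never leaves this arc, and its error is always at least $1/2$.

An acute start can always be arranged by taking the first signed input $u$ as $s_0$.

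## 2 – The upper bounds

The idea is to charge the useful mistakes to a potential, and to use the regularity of the density to control the others. The first lemma is a quantitative form of the monotonicity observed in [T].

For $0<\tau\le1$ and $\langle s,t\rangle>0$ put

$$L(s)=-2\log\langle s,t\rangle,\qquad \Psi_\tau=L+\frac2\tau L^{\tau/2}.$$

Then $\Psi_\tau\ge0$ and $\Psi_\tau(s_0)\le6\Lambda/\tau$. The state $s=t$ makes no mistakes, so we may disregard it.

**Lemma 2.1.** *Let $s$ make an angle $\theta\in(0,\pi/2)$ with $t$, and let $s'$ be its successor after a mistake on $u$. Put $a=-\langle s,u\rangle$ and $b=\langle t,u\rangle$. Then $\langle s',t\rangle\ge\langle s,t\rangle$ and*

$$\Psi_\tau(s)-\Psi_\tau(s')\ge(\sin\theta)^{\tau-2}\,a(a+b).$$

**Proof:** We have $0<a<1$, $0<b\le1$ and

$$\langle s',t\rangle=\frac{\cos\theta+ab}{\sqrt{1-a^2}}. \tag{2.1}$$

Therefore $L(s)-L(s')\ge2\log(1+ab)-\log(1-a^2)\ge ab+a^2$.

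As a function of $L$, $\Psi_\tau$ is increasing and concave. Its derivative at $L=L(s)$ is

$$1+L^{\tau/2-1}\ge(1+1/L)^{1-\tau/2}\ge(\sin\theta)^{\tau-2},$$

because $\sin^2\theta=1-\exp(-L)\ge L/(1+L)$. The claim follows. $\diamond$

The second lemma says that a nonnegative Hölder function cannot keep much mass in the region of small gain without having comparable mass outside it.

**Lemma 2.2.** *Let $G\ge0$ be integrable on $\mathbb R^2$, with $\|G\|_{C^\alpha}\le K$, and let $\eta>0$. Split the quadrant $\{A,B>0\}$ into $D_-=\{A(A+B)<\eta\}$ and $D_+=\{A(A+B)\ge\eta\}$. Then, with $C=C(\alpha)$,*

$$\int_{D_-}G\le C\int_{D_+}G+CK\eta^{1+\alpha/2}.$$

**Proof:** Put $j=\lceil\alpha\rceil$. For every $h>0$, the difference of $G$ of order $j$ and step $h$ in the first variable is at most $CKh^\alpha$ in absolute value. Since $G\ge0$,

$$G(A,B)\le2^j\sum_{i=1}^jG(A+ih,B)+CKh^\alpha .$$

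Fix $B>0$ and let $h=h(B)>0$ solve $h(h+B)=\eta$. Integrating over $0<A<h$ gives

$$\int_0^hG(A,B)\,dA\le2^j\int_h^\infty G(A,B)\,dA+CKh^{1+\alpha}.$$

Now integrate over $B$. Since $h(B)\le\min(\sqrt\eta,\eta/B)$, we have $\int_0^\infty h^{1+\alpha}dB\le(1+1/\alpha)\eta^{1+\alpha/2}$. $\diamond$

**Proof of Theorem 1.1:** We begin with (a). Condition on $\mathcal F_n$, and write $s,f,e$ for $s_n,f_n,e_n$. Let $E$ be the plane spanned by $s$ and $t$, and let $\theta$ be the angle between them.

Fix a smooth $\chi\ge0$, supported in $[1,2]$, such that $\chi(|x|)f(x/|x|)$ is a probability density on $\mathbb R^d$. The normalization does not depend on $f$. If $X$ has this density, then $X/|X|$ is distributed as the input. The projection of $X$ onto $E$ has a density $g$ with $\|g\|_{C^\alpha}\le CK$.

Choose unit vectors $\zeta,\zeta'\in E$ with

$$\langle t,\zeta\rangle=\langle s,\zeta'\rangle=0,\qquad -\langle s,\zeta\rangle=\langle t,\zeta'\rangle=\sin\theta .$$

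A mistake occurs exactly when the projection of $X$ is $\pm(A\zeta+B\zeta')$ with $A,B>0$. In that case $(a,b)=(A,B)\sin\theta/|X|$.

The angle between $\zeta$ and $\zeta'$ is $\theta$. So on the event of a mistake, $(A,B)$ has the density $G\sin\theta$ on the quadrant, where

$$G(A,B)=g(A\zeta+B\zeta')+g(-A\zeta-B\zeta').$$

Note that $\|G\|_{C^\alpha}\le CK$ uniformly in $\theta$. Let $P(\eta)$ be the probability of a mistake with $A(A+B)\ge\eta$. By lemma 2.2,

$$e\le C_1P(\eta)+C_1K\eta^{1+\alpha/2}\sin\theta .$$

Assume $e>0$, put $\tau=2/(2+\alpha)$, and choose $\eta=\big(e/(2C_1K\sin\theta)\big)^\tau$. Then $P(\eta)\ge e/(2C_1)$. By lemma 2.1, each mistake counted in $P(\eta)$ decreases $\Psi_\tau$ by at least

$$\tfrac14(\sin\theta)^\tau\eta=\tfrac14\big(e/(2C_1K)\big)^\tau .$$

No step increases $\Psi_\tau$. Hence

$$\mathbb E\big(\Psi_\tau(s_n)-\Psi_\tau(s_{n+1})\,\big|\,\mathcal F_n\big)\ge cK^{-\tau}e_n^{1+\tau}.$$

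Summing over $n$ proves the first inequality. The second follows from Hölder's inequality, since $\tau/(1+\tau)=\kappa$.

To prove (b), define $\delta$ by $1/\delta=(Kn)^\kappa(d\log n)^{1-\kappa}$. Since $M_n\le n$, we may assume $\delta\ge1/n$.

Write the projection of a mistaken $u$ onto $E$ in polar coordinates $(r,\phi)$, so that

$$a=r\sin\phi,\qquad b=r\sin(\theta-\phi),\qquad 0<\phi<\theta .$$

Then $a+b\ge r\sin\theta$. By lemma 2.1, $\Psi_1$ decreases by at least $r^2\sin\phi\ge r^2\phi/2$. Thus at most $12\Lambda/\delta$ mistakes have $r^2\phi>\delta$.

Under $\sigma$ the polar angle is uniform and independent of $r$. Also $\sigma(r^2\le x)=1-(1-x)^{(d-2)/2}\le dx$ for $0\le x\le1$. So at each step the inputs that cause a mistake with $r^2\phi\le\delta$ have Haar measure at most

$$\frac1\pi\int_0^{\pi/2}\min\Big(1,\frac{d\delta}\phi\Big)d\phi\le\frac1\pi\Big(\frac1n+d\delta\log\frac{\pi n}2\Big)\le d\delta\log n .$$

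By Hölder's inequality, the expected number of such mistakes in $n$ steps is at most $nK(d\delta\log n)^{1-1/p}=1/\delta$. Hence $\mathbb EM_n\le13\Lambda/\delta$. $\diamond$

## 3 – The lower bounds

Write $\mathbb R^d=\mathbb R^{d-2}\times\mathbb R^2$. We denote signed inputs by $u=(\omega,z)$ with $z=(z_1,z_2)$, and choose the coordinates so that $t=(0,(0,1))$. For $0<w\le w_0=1/(2\sqrt d)$ put

$$Y=\{u:0<2z_2<z_1\},\qquad Z_w=\{u:0<2z_2<-z_1,\ |z|\le w\}.$$

**Lemma 3.1.** *Let $\mathcal C$ be as in theorem 1.2. There is $0<c_0\le1/16$ such that, for every $w\le w_0$, the class $\mathcal C$ contains a density which depends only on $z$, vanishes outside $Y\cup Z_w$, and gives $Z_w$ the mass $m=c_0w^\beta$. In $\mathcal L^\infty(K)$ every mass $m\le\min(1,Kdw^2/100)$ is possible.*

**Proof:** We have $\sigma(Y)=\arctan(1/2)/2\pi>1/14$, and

$$\sigma(Z_w)=\sigma(Y)\big(1-(1-w^2)^{(d-2)/2}\big)\ge\sigma(Y)\big(1-\exp(-dw^2/6)\big)\ge dw^2/100 .$$

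For $\mathcal L^p$, spread the mass $m$ uniformly on $Z_w$ and the rest uniformly on $Y$. The $L^p$ norm is at most $m\,\sigma(Z_w)^{1/p-1}+14$, which is at most $15$ if $c_0=1/100$. The supremum norm is at most $\max(m/\sigma(Z_w),14)$, which gives the last assertion.

For $\mathcal H^\alpha$, fix a nonzero smooth $\varphi\ge0$ with compact support in $\{0<2z_2<-z_1,\ |z|<1\}$. The function $w^\alpha\varphi(z/w)$ has $C^\alpha$ norm at most $C$ and integral at least $cw^{2+\alpha}$, uniformly in $w$. Scale it down to have mass $m$, and add $1-m$ times a fixed smooth density which depends only on $z$ and is supported in $Y$. $\diamond$

It is convenient to run the projection model without normalization:

$$x_0=s_0,\qquad x_{k+1}=x_k+a_ku_k,\qquad a_k=\max(0,-\langle x_k,u_k\rangle). \tag{3.1}$$

Then $s_k=x_k/|x_k|$ and $|x_{k+1}|^2=|x_k|^2-a_k^2$. We write $x=(\xi,y)$ with $y=(y_1,y_2)$. The coordinate $y_2=\langle x,t\rangle$ never decreases.

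**Proof of Theorem 1.2:** For (a) and (b) take $w=w_0n^{-1/(2+\beta)}$ and $m=c_0w^\beta$. Then $m\asymp n^{\kappa-1}$ and

$$nmw^2\le1/16. \tag{3.2}$$

For the last assertion of the theorem take instead $w^2=(Kdn)^{-1/2}$ and $m=\sqrt{Kd/n}/100$. Lemma 3.1 and (3.2) apply to this choice as well.

(a) Choose the coordinates so that $s_0=(0,(1/\sqrt2,1/\sqrt2))$, and use the density of lemma 3.1. Along the process $y_2\ge1/\sqrt2$, so $y_1^2\le1/2$. Consider the quadratic form

$$Q(x)=y_1^2-|\xi|^2,\qquad Q(x_0)=1/2 .$$

At a mistake $\langle\xi,\omega\rangle=-a-\langle y,z\rangle$, and therefore

$$Q(x+au)-Q(x)\ge2ay_1z_1-2a\langle\xi,\omega\rangle-a^2=a^2+4ay_1z_1+2ay_2z_2\ge a^2+4ay_1z_1 .$$

Suppose $y_1\ge1/2$. An input in $Y$ decreases neither $Q$ nor $y_1$. An input in $Z_w$ decreases $Q$ by at most $4y_1^2w^2\le2w^2$, and it leaves $y_1$ positive because $w<1/2$.

Let $N_k$ be the number of inputs in $Z_w$ before time $k$. By induction, if $N_k\le1/(8w^2)$ then $Q(x_k)\ge1/4$ and $y_1\ge1/2$. In that case

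$$\langle y,z\rangle\le z_1/2+z_2<0\quad\text{on }Z_w .$$

So at least one of the inputs $(\omega,z)$ and $(-\omega,z)$ causes a mistake, and $e_k\ge m/2$. By (3.2) and Markov's inequality, $N_k\le1/(8w^2)$ has probability at least $1/2$ for $k\le n$. Thus $\mathbb Ee_k\ge m/4$.

(b) We use the same density, but before each step we rotate it about $t$. The rotation is chosen so that $s_k=(0,(y_1,y_2))$ with $y_1\ge0$ in the rotated coordinates.

Suppose $\langle s_k,t\rangle^2\le3/4$. Then $y_1\ge1/2$, so every input in $Z_w$ causes a mistake and no input in $Y$ does. The rule therefore moves only when $u\in Z_w$. The quantity $|\langle s_{k+1},t\rangle|$ is then at most the length of the projection of $t$ onto the span of $s_k$ and $u$. That is,

$$\langle s_{k+1},t\rangle^2\le\langle s_k,t\rangle^2+\frac{\big\langle t-\langle s_k,t\rangle s_k,\,u\big\rangle^2}{1-\langle s_k,u\rangle^2}\le\langle s_k,t\rangle^2+2w^2 .$$

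Let $N_k$ count the inputs in the rotated copies of $Z_w$. Since $\langle s_0,t\rangle^2=1/2$, we have $e_k=m$ whenever $N_k\le1/(8w^2)$. We conclude as in (a).

(c) Put $1/\delta=n^\kappa(\log n)^{1-\kappa}$. While the angle between $s_k$ and $t$ lies in $[\pi/6,\pi/4]$, put $a=-\langle s_k,u\rangle$, $b=\langle t,u\rangle$ and

$$R=\{u:0<a\le b\le1/10,\ ab\le\delta\}.$$

Under $\sigma$, the density of $(a,b)$ on $[0,1/10]^2$ is at least $c(d)>0$. Hence for large $n$,

$$\sigma(R)\ge c(d)\int_{\sqrt\delta}^{1/10}\frac\delta b\,db\ge c_1\delta\log n,$$

where we may take $c_1\le1/40$.

Spread the mass $m=c_1(\delta\log n)^{1-1/p}$ uniformly on $R$, and the rest uniformly on the rotated copy of $Y$. As in lemma 3.1, this density lies in $\mathcal L^p(15)$. Once the angle drops below $\pi/6$, use any density in the class.

On $R$ we have $a^2\le ab\le\delta$. By (2.1), a mistake increases $\langle s_k,t\rangle$ by at most $3\delta$. The angle therefore stays in $[\pi/6,\pi/4]$ during the first $1/(20\delta)$ mistakes. Since $nm=c_1/\delta\le1/(40\delta)$, Markov's inequality gives $\mathbb Ee_k\ge m/2$ for $k\le n$. Thus $\mathbb EM_n\ge c_1/(2\delta)$. $\diamond$

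## 4 – The learning curve of a single density

To obtain one density that works at all times, we let the wedge narrow as it approaches the teacher. We must then keep $\xi$ small at every scale. This is done by placing $\omega$ near the vertices of a simplex.

Put $\ell=d-2$. Let $\omega_0,\dots,\omega_\ell$ be unit vectors in $\mathbb R^\ell$ with $\langle\omega_i,\omega_j\rangle=-1/\ell$ for $i\ne j$, and set

$$N(\xi)=\max_j\langle\xi,\omega_j\rangle .$$

The simplex with these vertices has inradius $1/\ell$, so $N(\xi)\ge|\xi|/\ell$. We say that $u=(\omega,z)$ has *type $j$* if $|\omega-\omega_j|\le1/(2\ell)$. For such an input,

$$\langle\omega,\omega_i\rangle\le-\frac1{2\ell}\quad(i\ne j),\qquad|\langle\xi,\omega-\omega_j\rangle|\le\frac{|\xi|}{2\ell}\le\frac{N(\xi)}2. \tag{4.1}$$

Applying $N(-\xi)\ge|\xi|/\ell$, we also find that for every $\xi$ there is a type $j$ such that

$$\langle\xi,\omega\rangle\le-|\xi|/(2\ell)\quad\text{for all inputs of type }j. \tag{4.2}$$

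Fix $\lambda,q>0$. We make three assumptions on the law of $u$, in which $c$ and $C$ are positive constants.

**A1.** *Almost surely $|z_1|^{1+1/\lambda}\le Cz_2$, and $u$ has a type whenever $z_2\le c$.*

**A2.** *$\mathbb P(z_2\le h^{1+\lambda})\le Ch^{\lambda q}$ for every $h>0$.*

**A3.** *For every $j$ and all small $h>0$, the probability that $u$ has type $j$ and $hz_1+z_2\le-ch^{1+\lambda}$ is at least $ch^{\lambda q}$.*

**Proposition 4.1.** *For i.i.d. inputs satisfying A1–A3, the projection model has $\mathbb Ee_n\asymp n^{-q/(2+q)}$ for every $s_0$ in a nonempty open set of states at an acute angle to $t$.*

**Proof:** By A1 and Young's inequality there is $C_1$ such that $h|z_1|\le z_2/4+C_1h^{1+\lambda}$ for all $h>0$. Hence, if $y_1>0$ and $y_2\ge1/2$,

$$-\langle y,z\rangle\le C_1y_1^{1+\lambda}-z_2/4. \tag{4.3}$$

Put $\rho(x)=|(\xi,y_1)|$. Since $\rho^2=|x|^2-y_2^2$, a step of (3.1) decreases $\rho^2$ by at least $a^2$. Define

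$$D=\{x:\ |x|\le1,\ \ y_2\ge\tfrac12,\ \ y_1>0,\ \ \rho\le h_0,\ \ N(\xi)\le2C_1y_1^{1+\lambda}\}.$$

Here $h_0$ is small, and the constants in (4.4) below do not depend on it. On $D$ we have $y_1\le\rho\le2y_1$. The set $D\cap S^{d-1}$ has nonempty interior in the sphere.

We claim that $D$ is invariant. Let $x\in D$, put $h=y_1$, and let $x'=x+au$ be the state after a mistake. By (4.3),

$$0<a\le|\xi|+C_1h^{1+\lambda}-z_2/4\le Ch^{1+\lambda}-z_2/4 .$$

Together with A1 this gives

$$a\le Ch^{1+\lambda},\qquad z_2\le Ch^{1+\lambda},\qquad|y_1'-h|=a|z_1|\le Cah^\lambda\le Ch^{1+2\lambda}. \tag{4.4}$$

For small $h_0$, it follows that $u$ has some type $j$ and that $h/2\le y_1'\le2h$. Only the condition on $N(\xi')$ remains to be checked.

By (4.4), $|h^{1+\lambda}-(y_1')^{1+\lambda}|\le Cah^{2\lambda}$. So for $i\ne j$ and small $h_0$, (4.1) yields

$$\langle\xi',\omega_i\rangle\le2C_1h^{1+\lambda}-\frac a{2\ell}\le2C_1(y_1')^{1+\lambda}.$$

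If instead the maximum defining $N(\xi')$ is attained at $j$, we use $\langle x',u\rangle=0$. By (4.1) and (4.3),

$$\tfrac12N(\xi')\le\langle\xi',\omega\rangle=-\langle y',z\rangle\le C_1(y_1')^{1+\lambda}.$$

This proves the claim.

Now let $s_0\in D$, and let $h_n$ be the coordinate $y_1$ of $x_n$. By (4.4) and A2, $e_n\le Ch_n^{\lambda q}$. By A3, applied to the type given by (4.2), we have $a_n\ge ch_n^{1+\lambda}$ with conditional probability at least $ch_n^{\lambda q}$. Writing $\mu=\lambda(2+q)$, we obtain

$$e_n\asymp h_n^{\lambda q},\qquad\mathbb E(a_n^2\,|\,\mathcal F_n)\ge ch_n^{2+\mu}. \tag{4.5}$$

For the lower bound, (4.4) and (4.5) give

$$\mathbb E(h_{n+1}^{-\mu}-h_n^{-\mu}\,|\,\mathcal F_n)\le Ce_nh_n^{2\lambda-\mu}\le C .$$

So $\mathbb Eh_n^{-\mu}\le Cn$ for $n\ge1$, where $C$ now depends on $s_0$. By Jensen's inequality,

$$\mathbb Ee_n\ge c\,\mathbb E\big[(h_n^{-\mu})^{-q/(2+q)}\big]\ge cn^{-q/(2+q)} .$$

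For the upper bound put $V_n=\rho(x_n)^{\lambda q}$, so that $V_n\asymp e_n$. We have $V_n-V_{n+1}\ge cV_na_n^2/\rho(x_n)^2$. By (4.5) and Jensen's inequality,

$$\mathbb EV_{n+1}\le\mathbb EV_n-c(\mathbb EV_n)^{1+(2+q)/q}.$$

Hence $(\mathbb EV_n)^{-(2+q)/q}$ increases by at least a fixed positive amount at every step, and $\mathbb Ee_n\le Cn^{-q/(2+q)}$. $\diamond$

**Proof of Theorem 1.3:** Put $q=2\gamma/(1-\gamma)$. Then $q/(2+q)=\gamma$ and $q>\beta$.

Let $\varphi\ge0$ be a nonzero smooth function, even in $z_1$ and supported in $\{1\le|z_1|\le2,\ 1/4\le z_2\le1/2\}$. Let $\psi\ge0$ be smooth on $\mathbb R^\ell$, equal to $1$ within distance $1/(4\ell)$ of the vertices $\omega_j$, and supported within distance $1/(2\ell)$ of them. With $r_i=2^{-i}$ and $i_0$ large, let $f$ be the probability density proportional to

$$\psi(\omega)\sum_{i\ge i_0}r_i^{\lambda(q-2)-1}\,\varphi\Big(\frac{z_1}{r_i^{\lambda}},\frac{z_2}{r_i^{1+\lambda}}\Big).$$

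The $i$-th term has $C^\alpha$ norm at most $Cr_i^{\lambda(q-2-\alpha)-1-\alpha}$ and $L^p$ norm at most $Cr_i^{\lambda(q-2+2/p)-1}$. Since $q>\beta$, the relevant norms are summable once $\lambda$ is large enough.

On the support of the $i$-th term, $|z_1|\asymp r_i^\lambda$ and $z_2\asymp r_i^{1+\lambda}$. That term gives mass $\asymp r_i^{\lambda q}$ to each type and each sign of $z_1$. This proves A1 and A2. For A3, choose $i$ with $r_i\le h<2r_i$. On the part of the $i$-th support where $z_1<0$, we have $hz_1+z_2\le-r_i^{1+\lambda}/2$. Proposition 4.1 now gives the learning curve.

It remains to see that every state $s=(\xi,y)\ne t$ has positive error. If $\xi\ne0$, use (4.2) and a term with $i$ large. If $\xi=0$ and $y_1\ne0$, use the inputs of such a term with $y_1z_1<0$, since $z_2/|z_1|\le r_i$ on its support. The state $-t$ is always wrong. $\diamond$

**Example 4.2:** Slow learning occurs for very simple inputs. Let $d=3$, and let the inputs be uniform on two spherical caps of angular radius $R<\pi/4$ which touch at one point. The teacher separates the two caps.

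In suitable coordinates, $u$ is uniform on the caps centered at $(\pm\cos R,0,\sin R)$. Their union is

$$\{u:\ z_2\tan R\ge1-\sqrt{1-|z|^2}\}.$$

This set contains $\{|z|^2\le z_2\tan R\}$ and is contained in $\{|z|^2\le2z_2\tan R\}$. The second inclusion gives A1 and A2 with $\lambda=1$ and $q=3$. The first gives A3, using the rectangle $[-2ch,-ch]\times[ch^2/4,ch^2/2]$ with $c$ small. Hence $\mathbb Ee_n\asymp n^{-3/5}$ from an open set of initial states.

## 5 – Inputs with no regularity

Here the obstruction is different. On the inputs constructed below, a planar rule approaches the teacher at most geometrically fast, while much of the mass lies far closer than that to the teacher's boundary.

**Proof of Theorem 1.4:** Take inputs

$$v=\sqrt{1-b^2}\,\zeta+bt,$$

where $\zeta$ is uniform on the unit sphere of $t^\perp$ and $b\in(0,1/2)$ is independent of $\zeta$. The angle $\phi$ between $\zeta$ and a fixed direction in $t^\perp$ has density proportional to $(\sin\phi)^{d-3}$ on $(0,\pi)$. Put $c_d=\mathbb P(\cos\phi\le-1/2)>0$.

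Let the distribution function of $b$ equal $\min(1,c_d^{-1}\sup_{k\ge n}\varepsilon_k)$ at $\exp(-n^2)$ for $n\ge1$, equal $1$ at $1/2$, and be linear between these points. It tends to $0$ at $0$. So $b$ has a density, and hence so does $v$.

Let $\theta_n$ be the angle between $s_n$ and $t$. Let $\phi_n$ be the angle between $\zeta_n$ and the component of $s_n$ in $t^\perp$. The parallelepiped spanned by $t,s_n,v_n$ has volume $\sqrt{1-b_n^2}\,\sin\theta_n\sin\phi_n$. Its face spanned by $s_n$ and $v_n$ has area at most $1$. Since the rule is planar,

$$\sin\theta_{n+1}\ge\operatorname{dist}\big(t,\operatorname{span}(s_n,v_n)\big)\ge\tfrac12\sin\theta_n\sin\phi_n .$$

In particular $s_n\ne\pm t$ for all $n$, almost surely. The conditional law of $\phi_n$ given $\mathcal F_n$ is fixed, so the $\phi_n$ are i.i.d. Also $\log\sin\phi_n$ is integrable. By the strong law of large numbers there is $C$ such that, almost surely, $\sin\theta_n\ge\exp(-Cn)$ for all large $n$.

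An input with $\cos\phi_n\le-1/2$ and $b_n\le\frac14\sin\theta_n$ causes a mistake. Therefore, almost surely, for all large $n$,

$$e_n\ge c_d\,\mathbb P\big(b\le\exp(-n^2)\big)\ge\varepsilon_n. \qquad\diamond$$

## 6 – Concluding remarks

The assumption $d\ge3$ is essential for the lower bounds on the projection model. In the plane, from an acute start, an input causes a mistake only if it lies in the initial region of disagreement and is closer to the teacher's boundary than all earlier inputs in that region. By exchangeability, $\mathbb Ee_n\le1/(n+1)$ for every density.

Three questions remain open.

1. For i.i.d. inputs from $\mathcal L^p(K)$, our bounds differ by the factor $(\log n)^{1-\kappa}$. By theorem 1.2.c, a proof that removes it must use the fact that the density does not change with time.
2. Theorem 1.1 bounds the average of $\mathbb Ee_k$ over $k<n$. We do not know whether $\mathbb Ee_n$ itself obeys the same bound for i.i.d. inputs.
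3. The lower bound for all conservative planar rules uses adaptive inputs. We do not know the best exponent that such a rule can attain on i.i.d. inputs without knowing the teacher.
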